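# Approximation schemes for image restoration with arbitrary half-quadratic potentials

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider restoration criteria $G$ made of a data fidelity term and a penalty on first-order differences, on a cubic grid with $N$ pixels in dimension $d$. The penalty may be built from any nondecreasing potential $\psi$ such that $\psi(0)=0$ and $\psi(t)/t^2$ is nonincreasing. This class contains all half-quadratic potentials, in particular the $\ell_2$-$\ell_0$, $\ell_p$ $(0\le p\le 2)$, logarithmic and folded concave ones. The observation operator is assumed to be local and to satisfy a coercivity inequality with constant $\kappa$. The data term is either least squares, for real-valued images, or is built from a second arbitrary potential, for images with $K+1$ gray levels.

We give a deterministic algorithm whose iterates satisfy $G(x_k)\le(1+\varepsilon)\inf G+2^{-k}G(x_0)$ from any feasible starting point. For fixed $\varepsilon$, $\kappa$ and operator width, the cost of an iteration is polynomial in $N$ (and $K$) when $d=2$, and quasi-polynomial in every fixed dimension. It depends on the potentials only through $\kappa$, which equals $1$ for denoising. The degree of the polynomial is $O(\kappa/\varepsilon^2)$, so this is a complexity result and not a practical method.

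## 1 Introduction

Let $\Omega=\{1,\dots,n\}^d$, with $n,d\ge2$ and $N=n^d$. An unknown image $\overline x\in\mathbb R^\Omega$ is observed through data $y$, a noisy version of $H\overline x$. It is commonly estimated by solving

$$
\underset{x\in X}{\text{minimize}}\quad G(x)=\Phi(Hx-y)+\Psi(x),\qquad \Phi(v)=\sum_q\varphi(|v_q|),\tag{1}
$$

where $X$ is a set of admissible images and $\Psi$ applies a potential $\psi$ to the discrete gradient of $x$. Non-convex potentials are used because they preserve the contrast of edges [3, 4, 5]. Two families of algorithms are then available.

The first consists of descent methods. When $\psi(\sqrt{\cdot})$ is concave, the penalty has quadratic majorants. This property underlies half-quadratic algorithms [4, 5] and the Majorize-Minimize memory gradient algorithms of Chouzenoux, Pesquet and Repetti [1] and of [2]. Under a Łojasiewicz inequality, the iterates converge to a critical point [1, 2, 6]. The value of $G$ at this point is not controlled, whereas the epi-convergence results of [1, 2], which justify $\ell_2$-$\ell_0$ potentials, concern global minimizers.

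The second family consists of combinatorial methods, which quantize the gray levels. For pixelwise data terms and pairwise penalties, they are exact when $\psi$ is convex [7]. Otherwise, their guarantees depend on the potential or on the number of levels. The factor is $2$ for the Potts model and polylogarithmic in the number of levels for metrics [8, 9]. For a quadratic truncated at height $M$, it is $O(\sqrt M)$ [10, 11]. These results hold on arbitrary graphs. Fan and Guan [12] used one of them to derive risk bounds for $\ell_0$ denoising. For a general matrix $H$, Problem (1) with the truncated quadratic is NP-hard [13].

The two families are compared experimentally in [1], where a critical point is found to be as good as the combinatorial solutions. This leaves open which potentials allow one to come provably close to the global minimum. We show that, for local and coercive observation models on a grid, the condition that provides quadratic majorants is already sufficient. Our contributions are:

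- an algorithm reaching relative accuracy $\varepsilon$ for every potential of the class, with iterations of polynomial cost when $d=2$ and of quasi-polynomial cost in every fixed dimension (Theorem 1);
- complexity bounds that involve neither the shape of $\psi$ nor its curvature at $0$, except through $\kappa$. For denoising, they are uniform in the regularization parameters, down to the $\ell_0$ limit;
- the same guarantees for non-convex data terms with quantized gray levels, and for non-invertible local blurs with least squares and box constraints.

We know of no earlier approximation scheme covering this whole class.

Like a subspace algorithm, the method minimizes $G$ at each iteration over a restricted set of displacements. This set is nonlinear, and it approximates every displacement in relative energy. Several ingredients are classical:

- dynamic programming over a dissection with portals, and the charging of crossings over all scales, come from Arora [14] and Mitchell [15];
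- the choice of separators by averaging comes from Baker [16];
- the gluing argument adapts De Giorgi's slicing (see [17]);
- the shifted interpolation grid is in the spirit of Federer and Fleming [18];
- counting functions through quantized increments goes back to Kolmogorov and Tikhomirov [19].

The difficulty here is that a general potential has no threshold separating edges from smooth variations. It may favor jumps at one amplitude, ramps at another and staircases at a third. Lemmas 3 and 4 handle all these regimes at once.

Section 2 describes the criteria and Section 3 the algorithm. Section 4 proves its convergence.

## 2 Considered class of criteria

### 2.1 Potentials

**Definition 1.** A *potential* is a nondecreasing function $\psi:[0,+\infty)\to[0,+\infty)$ such that $\psi(0)=0$ and $t\mapsto\psi(t)/t^2$ is nonincreasing on $(0,+\infty)$.

**Example 1.** Every nonnegative $\psi$ with $\psi(0)=0$ and $\psi(\sqrt\cdot)$ concave is a potential. With $\lambda,\delta>0$, this covers:

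- the $\ell_2$-$\ell_0$ functions, such as $\lambda\min\{t^2/(2\delta^2),1\}$ and $\lambda t^2/(2\delta^2+t^2)$, and their $\ell_0$ limit;
- the powers $\lambda t^p$ with $0<p\le2$, and $\lambda\log(1+t^2/\delta^2)$;
- the capped $\ell_1$, SCAD and minimax concave penalties.

Since $\sqrt{\psi(t)}/t$ is nonincreasing, $\sqrt\psi$ is subadditive. Thus, for $c\ge1$ and nonnegative arguments,

$$
\psi(ct)\le c^2\psi(t),\qquad \sqrt{\psi(t+t')}\le\sqrt{\psi(t)}+\sqrt{\psi(t')},\qquad \psi\Big(\sum_{i=1}^jt_i\Big)\le j\sum_{i=1}^j\psi(t_i).\tag{2}
$$

We use these inequalities without further mention.

### 2.2 Assumptions

An *edge* is a pair $e=\{p,p'\}$ of nearest neighbors in $\Omega$, and $|\nabla_ex|=|x_p-x_{p'}|$. Let $\nabla_px$ be the vector of the forward differences defined at $p$. The penalty is either anisotropic or isotropic:

$$
\Psi(x)=\sum_e\psi(|\nabla_ex|)\qquad\text{or}\qquad\Psi(x)=\sum_p\psi(\|\nabla_px\|).
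$$

The two expressions are within a factor $d$ of each other. Distances in $\Omega$ are measured in the sup norm.

**Assumption 1.** The functions $\varphi$ and $\psi$ are potentials, and one of the following holds.

(a) $\varphi(t)=t^2$ and $X=B^\Omega$, where $B$ is a nonempty closed interval, possibly $\mathbb R$.

(b) $X=\{0,\dots,K\}^\Omega$ for an integer $K\ge1$. In this case we set $B=[0,K]$.

**Assumption 2.** There exist an integer $\rho\ge1$ and a number $\kappa\ge1$, both known, such that:

(i) the entries of $H$ lie in $[-1,1]$, the support of each row is nonempty with diameter at most $\rho$, and each column has at most $(\rho+1)^d$ nonzero entries;

(ii) for all $x,x'\in X$,
$$\sum_p\varphi(|x_p-x'_p|)\le\kappa\big(\Phi(H(x-x'))+\Psi(x-x')\big).$$

From now on, $C$ denotes positive constants that depend only on $d$ and $\rho$. We count arithmetic operations, comparisons, integer parts, square roots and evaluations of $\varphi$ and $\psi$ as single operations.

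**Example 2.** For denoising $(H=\mathrm{Id})$, one can take $\rho=\kappa=1$ whatever the potentials.

For deblurring in case (a), let $B=[0,x_{\max}]$ and $\psi(x_{\max})>0$. Suppose that row $p$ of $H$ is nonnegative, sums to $1$ and is supported within distance $\rho/2$ of $p$. Let $z=x-x'$ with $x,x'\in X$. Then $|z_p-(Hz)_p|$ is at most the sum of the $|\nabla_ez|$ over a neighborhood of $p$. Moreover, $t^2\le4x_{\max}^2\psi(t)/\psi(x_{\max})$ for $t\le2x_{\max}$. Hence (ii) holds with

$$\kappa=C\big(1+x_{\max}^2/\psi(x_{\max})\big),$$

even if $H$ is not invertible. For the truncated quadratic with $\delta\le x_{\max}/\sqrt2$, this constant does not depend on $\delta$.

### 2.3 Perturbations of the criterion

We measure a displacement $w\in\mathbb R^\Omega$ by its *energy*

$$
E(w)=\sum_p\varphi(|w_p|)+\sum_e\psi(|\nabla_ew|).
$$

Let $P$ be the pixelwise projection onto $B$.

**Lemma 1.** *Under Assumptions 1 and 2, let $x,x'\in X$.*

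*(i) We have $\sum_p\varphi(|x_p-x'_p|)\le2\kappa(G(x)+G(x'))$ and $E(x-x')\le C\kappa(G(x)+G(x'))$.*

*(ii) Let $\tilde x\in\mathbb R^\Omega$ satisfy $|\nabla_e\tilde x|\le|\nabla_ex|$ for every $e$. Then, for every $w\in\mathbb R^\Omega$,*

$$
\sqrt{G(P(\tilde x+w))}\le\sqrt{G(x)}+C\sqrt{E(w)}+C\Big(\sum_p\varphi(|\tilde x_p-x_p|)\Big)^{1/2}.
$$

*Proof.* Item (i) follows from Assumption 2(ii) and from $\Phi(H(x-x'))+\Psi(x-x')\le2G(x)+2G(x')$.

For (ii), let $x''=P(\tilde x+w)$. Then $|x''_p-x_p|\le|\tilde x_p-x_p|+|w_p|$ and $|\nabla_ex''|\le|\nabla_ex|+|\nabla_ew|$. By (2) and Minkowski's inequality,

$$\sqrt{G(x'')}\le\sqrt{G(x)}+\big(\Phi(H(x''-x))+\Psi(w)\big)^{1/2}.$$

Finally, Assumption 2(i) gives $\Phi(Hv)\le C\sum_p\varphi(|v_p|)$ for every $v$. ∎

Ordinary rounding may greatly increase a stiff penalty, so we round gaps instead of values.

**Lemma 2.** *For $x\in\mathbb R^\Omega$ and $\gamma>0$, one can compute in $O(N\log N)$ operations an image $[x]_\gamma\in(\gamma\mathbb Z)^\Omega$ such that $\|[x]_\gamma-x\|_\infty\le N\gamma$ and $|\nabla_e[x]_\gamma|\le|\nabla_ex|$ for every $e$.*

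*Proof.* Sort the values of $x$. Round the smallest one down to a multiple of $\gamma$, and do the same with each gap between consecutive values. No difference increases, and each value moves by at most $N\gamma$. ∎

## 3 Proposed algorithm

### 3.1 Minimization over a search set

A function on $\mathbb Z^\Omega$ is *local* if it is a sum of at most $CN$ terms, each of which depends on a set of pixels of diameter at most $\rho$ and can be evaluated in $C$ operations. The algorithm relies on the following result.

**Proposition 1.** *Let $\varphi,\psi$ be potentials, $K\ge1$ an integer and $\eta\in(0,1)$. There exists a finite set $Z\subset\mathbb Z^\Omega$ with the following properties.*

*(i) For every $z\in\mathbb Z^\Omega$ with $\|z\|_\infty\le K$, there exists $z'\in Z$ such that $E(z'-z)\le\eta E(z)$.*

*(ii) Any local function can be minimized exactly over $Z$. The number of operations is at most $(NK)^{C/\eta}$ if $d=2$, and at most $\exp\big(C\eta^{-d}\log^{d+2}(NK)\big)$ in general.*

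Let $\varepsilon\in(0,1]$ and $\eta=c_0\varepsilon^2/\kappa$, where $c_0\in(0,1)$ depends only on $d$ and $\rho$ and is fixed in Section 4.3. In case (a), set $K=\lceil2(\kappa N^3/\eta)^{1/2}\rceil+2N$.

> **Algorithm.** Choose $x_0\in X$. For $k=0,1,\dots$, set $x_{k+1}=x_k$ if $G(x_k)=0$. Otherwise:
>
> 1. In case (a), set $\gamma=(\eta G(x_k)/N^3)^{1/2}$ and $v=[x_k]_\gamma$. In case (b), set $\gamma=1$ and $v=x_k$.
> 2. Let $Z$ be the set of Proposition 1 for $K$, $\eta$ and the potentials $\varphi(\gamma\,\cdot)$, $\psi(\gamma\,\cdot)$.
> 3. Find $z_k\in\operatorname{Argmin}_{z\in Z}G(P(v+\gamma z))$.
> 4. Let $x_{k+1}$ be whichever of $x_k$ and $P(v+\gamma z_k)$ has the smaller value of $G$.

The function in Step 3 is local. The rest of this section constructs $Z$ and proves Proposition 1(ii). Part (i) is proved in Section 4.

### 3.2 Dissections

Set

$$
r=\lceil C_0/\eta\rceil,\qquad D=d\lceil\log_{3/2}n\rceil,\qquad m=rD,
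$$

where $C_0\ge100(\rho+1)$ is a large constant depending only on $d$ and $\rho$.

A *box* $R\subset\Omega$ is a product of integer intervals, and $\ell=\ell(R)$ is the number of pixels on its longest side. The box is a *leaf* if $\ell\le r$, and is *inner* otherwise.

In an inner box, take the first direction in which the side has length $\ell$. A *separator* $\Sigma$ consists of $\rho$ consecutive layers of $R$ orthogonal to this direction, leaving at least $\ell/3$ layers on each side. There are at least $\ell/4$ separators. The two boxes that remain when $\Sigma$ is removed are the *children* of $R$. To each inner box we attach

$$
s=\lceil\ell/m\rceil\le2\ell/r,\qquad L=\lceil\ell/r\rceil\le2\ell/r.
$$

A *dissection* is obtained by cutting $\Omega$ recursively until only leaves remain. Its separators and leaves partition $\Omega$. By induction, every side of each of its boxes $R$ has length at least $\ell(R)/3$. Along a branch, $\ell$ is multiplied by at most $2/3$ every $d$ generations. Hence a branch has at most $D$ inner boxes, and, for every pixel $p$ and $t>0$,

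$$
\sum_{R\ni p,\ \ell(R)\ge t}\frac1{\ell(R)}\le\frac{3d}t.\tag{3}
$$

The *frame* of $R$ is the set of pixels outside $R$ within distance $\rho$ of it. It is covered by at most $2d$ separators, namely the latest one created on each side of $R$. Indeed, the frame of a child lies in the union of $\Sigma$ and the frame of $R$, and it misses the separator lying beyond the other child.

Consider a local function, and fix the values on the frame of $R$. The terms that involve a pixel of $R$ then depend only on the values in $R$. None of them involves both children. Once the values on $\Sigma$ are also fixed, **the two children can therefore be optimized independently**.

### 3.3 Transition maps

Fix an integer $s\ge1$. The *cost* of a step of size $t$ is $\psi(|t|)$. For $t\ge0$, define

$$
I(t)=\min\Big\{\sum_{i=1}^s\psi(k_i)\ :\ k_1,\dots,k_s\in\mathbb N,\ \sum_{i=1}^sk_i\ge t\Big\}.
$$

This is the least cost of climbing a height $t$ in $s$ steps. The function $I$ is nondecreasing, $I(0)=0$, and $I(t+t')\le2I(t)+2I(t')$. If an integer sequence moves by $t$ in at most $s$ steps, then $I(|t|)$ is at most the total cost of these steps.

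**Lemma 3.** *(i) Suppose that an integer sequence moves by $\pm\Delta$ in $s$ steps, whose costs are each at most $M$ and sum to $S$. Then*
$$I(t)\le tS/\Delta+M\qquad(0<t\le\Delta).$$

*(ii) There exist $2$-Lipschitz maps $T_0,\dots,T_s:\mathbb Z\to\mathbb Z$ such that $T_0=\mathrm{Id}$, $T_s=0$, $T_i(t)$ lies between $0$ and $t$, and*

$$
\sum_{i=0}^{s-1}\psi(|T_i(t)-T_{i+1}(t)|)\le10\,I(|t|)\qquad(t\in\mathbb Z).\tag{4}
$$

*Proof.* (i) Sort the nonzero steps by increasing ratio of cost to absolute size. Take the shortest initial segment whose sizes sum to at least $t$. Without its last element, this segment has total size less than $t$, and cost per unit size at most $S/\Delta$. The last element costs at most $M$.

(ii) For each $j\in\mathbb N$, choose integers $2^j=\theta_0^j\ge\theta^j_1\ge\dots\ge\theta_s^j=0$ whose steps have total cost $I(2^j)$. For $2^j\le t\le2^{j+1}$, set

$$
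T_i(t)=\min\{\theta_i^j,\ 2^{j+1}-t\}+\min\{\theta_i^{j+1},\ 2(t-2^j)\}.
$$

The two formulas available at a power of two $t=2^j$ agree, since both give $\theta_i^j$. Set $T_i(0)=0$ and $T_i(-t)=-T_i(t)$.

For $t>0$, $T_i(t)$ is nonincreasing in $i$, from $T_0(t)=t$ to $T_s(t)=0$. As functions of $t$, the two minima have slopes in $[-1,0]$ and $[0,2]$, so $T_i$ is $2$-Lipschitz. Finally, $T_i(t)-T_{i+1}(t)$ is at most the sum of the corresponding steps of $\theta^j$ and $\theta^{j+1}$. The sum in (4) is thus at most $2I(2^j)+2I(2^{j+1})\le10I(t)$. ∎

We set $T_i=0$ for $i>s$. On $\{-2K,\dots,2K\}$, these maps can be tabulated by dynamic programming in time polynomial in $s$ and $K$. In an inner box, $I$ and $T_i$ always refer to the integer $s$ attached to that box.

### 3.4 The search set in dimension two

Let $d=2$ and $K'=3^DK\le n^CK$. The energy $E$ of a finite sequence is defined as for an image, with edges between consecutive indices. The next lemma describes a whole line of pixels with only $O(r\log(nK'))$ bits.

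**Lemma 4.** *Let $R$ be an inner box whose separators have length $h\le\ell$. One can list, in $(nK')^{Cr}$ operations, a set $W_R\subset\{-K',\dots,K'\}^h$ of words with the following property.*

*For every $u\in\{-K',\dots,K'\}^h$, there exists $f\in W_R$ such that $\|f\|_\infty\le\|u\|_\infty$, the error $\xi=f-u$ vanishes at both ends, and*

$$
E(\xi)\le4E(u),\qquad\sum_iI(|\xi_i|)\le C\Big(sE(u)+\sum_i\mu_i\Big).\tag{5}
$$

*Here $\mu_i$ is the smaller of two numbers: the largest cost among the $L$ steps of $u$ preceding $i$, and the largest cost among the $L$ steps following $i$. Missing steps have cost $0$.*

*Proof.* **Runs.** Divide the indices into at most $r$ consecutive windows of $L$ points, the last one possibly shorter. Split each window having at least two points at its largest step. This gives at most $2r$ *runs*.

Number a run $u_0,\dots,u_l$, starting from the end that it shares with its window. Let $M_i$ be the largest cost of its first $i$ steps, with $M_0=0$. The step at which the window was split lies on the other side of $i$ and costs at least $M_i$. Hence

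$$
M_i\le\mu_i.\tag{6}
$$

**Signature.** In each run, let $J=\max\{\lfloor l/s\rfloor-1,0\}$. If $J\ge1$, define, for $1\le j\le J$,

- $S_j$, the cost of the steps between $(j-1)s$ and $js$;
- $\Delta_j=|u_{js}-u_{(j-1)s}|$;
- $A=J^{-1}\sum_{j=1}^JS_j$.

Let $q_j$ be the largest power of two in $[1,2K']$ such that

$$
I(q_j-1)\le A+M_{js}.\tag{7}
$$

The value $1$ always qualifies, and $q_1\le\dots\le q_J$.

The *signature* of $u$ records $\|u\|_\infty$, the positions of the splits, the values at both ends of every run, and all the numbers $q_j$ and $\lfloor u_{js}/q_j\rfloor$.

**Counting.** We claim that

$$
\Delta_j/q_j\le2+2S_j/A,\tag{8}
$$

where the last quotient is read as $0$ if $A=0$. Suppose that $\Delta_j\ge2q_j$, since otherwise there is nothing to prove. Then $2q_j\le2K'$, so $2q_j$ violates (7). Lemma 3(i) yields

$$A+M_{js}<I(2q_j)\le2q_jS_j/\Delta_j+M_{js}.$$

Thus $S_j>0$, hence $A>0$, and (8) follows.

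Put $q_0=1$. Since $q_{j-1}$ divides $q_j$, the integer $\lfloor u_{(j-1)s}/q_j\rfloor$ is determined by $\lfloor u_{(j-1)s}/q_{j-1}\rfloor$. It is therefore enough to record

$$k_j=\lfloor u_{js}/q_j\rfloor-\lfloor u_{(j-1)s}/q_j\rfloor.$$

By (8), $\sum_j|k_j|\le5J$, which leaves at most $2^J\binom{6J}{J}\le2^{7J}$ possibilities. The nondecreasing sequence $(q_j)$ has at most $2K'\,2^J$ possibilities.

The sum of the numbers $J$ over all runs is at most $h/s\le m\le Cr\log n$. The remaining part of the signature consists of $O(r)$ positions and values. Altogether, at most $(nK')^{Cr}$ signatures satisfy these bounds, and they can be listed.

**Words.** For each listed signature, minimize $E(f)$ over the integer sequences that obey the recorded amplitude bound, take the recorded end values, and have the recorded values of $\lfloor f_{js}/q_j\rfloor$. These constraints are pointwise, so one-dimensional dynamic programming solves the problem in time polynomial in $n$ and $K'$. When the problem is feasible, put one minimizer in $W_R$.

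**Error.** Let $f$ be the word associated with the signature of $u$. Since $u$ is feasible, $E(f)\le E(u)$, and hence $E(\xi)\le4E(u)$. In each run, $\xi_0=\xi_l=0$ and $|\xi_{js}|\le q_j-1$ for $1\le j\le J$. If $J\ge1$, then $(J+1)s\le l$. Using (7) and the monotonicity of $M_i$, we get

$$
s\sum_{j=1}^JI(|\xi_{js}|)\le s\sum_{j=1}^JS_j+s\sum_{j=1}^JM_{js}\le s\sum_{j=1}^JS_j+\sum_{i=0}^lM_i.\tag{9}
$$

Every index $i$ of the run lies fewer than $2s$ steps after $js$, where $j=\min\{\lfloor i/s\rfloor,J\}$. So $I(|\xi_i|)$ is at most $C$ times the sum of $I(|\xi_{js}|)$ and the cost of the steps of $\xi$ between $js$ and $i$. Each point $js$ and each step is used for at most $2s$ indices. Summing over all runs, and using (6) and (9), proves (5). ∎

We define $Z$ as the set of arrays in $\{-K',\dots,K'\}^\Omega$ that admit a dissection with the following property. On the separator of each inner box $R$, the array is constant across the thickness, and it equals a word of $W_R$ along the length.

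*Proof of Proposition 1(ii) for $d=2$.* A state consists of a box and the at most four separators covering its frame, together with their words. By Lemma 4, there are $(nK')^{Cr}$ states. For each state, we compute the least possible sum of the terms that involve the box.

For an inner box, we try every separator and every word. We add the values of the two children and the terms that involve the separator but neither child.

For a leaf, we scan the at most $r$ columns in order, retaining the values of the last $\rho$ columns. This takes $(nK')^{Cr}$ operations. The total is $(NK)^{C/\eta}$. ∎

### 3.5 The search set in any dimension

Let $R$ be an inner box and let $o\in\{0,\dots,s-1\}^d$. The *portals* are the pixels of $R$ congruent to $o$ modulo $s$. There are at most $m^d$ of them, and at least one, because each side of $R$ has length at least $\ell/3\ge s$.

For each direction $\nu$, define an operator $Q_\nu$ on integer arrays on $R$, acting separately on each line in direction $\nu$:

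- keep the values at the points where $p_\nu\equiv o_\nu\pmod s$;
- between two consecutive kept values $\alpha$ and $\beta$, put $\beta+T_i(\alpha-\beta)$ at distance $i$ from the first;
- before the first kept point and after the last, copy the nearest kept value.

The array $f=Q_d\cdots Q_1u$ depends only on the values of $u$ at the portals, and $\|f\|_\infty\le\|u\|_\infty$.

Define the *collar* of $R$ and the *core* of a separator $\Sigma$ by

$$
\Gamma(R)=\{p\in R:\operatorname{dist}(p,\Omega\setminus R)\le2s+1\},\qquad U=\{p\in R\setminus\Gamma(R):\operatorname{dist}(p,\Sigma)\le2s+1\}.
$$

The collar of $\Omega$ is empty. The core is nonempty because $4s+2<\ell/3$.

An *update* of $R$ is specified by a separator, an offset $o$, portal values in $\{-K,\dots,K\}$, and an integer $j\in\{0,\dots,s-1\}$. With $f$ interpolated from the portal values, it acts on an array $\zeta$ by

$$
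\zeta_p\ \longmapsto\ \zeta_p+T_{\tau(p)}(f_p-\zeta_p),\qquad \tau(p)=\max\{\operatorname{dist}(p,U)-j,\,0\},\qquad p\in R,\tag{10}
$$

and it does not change $\zeta$ outside $R$. The new value lies between $\zeta_p$ and $f_p$, and equals $f_p$ on $U$.

For $d\ge3$, we define $Z$ as the set of arrays produced as follows. Start from $\zeta=0$ and go down a dissection, applying one update in each inner box. Then overwrite each leaf with arbitrary values in $\{-K,\dots,K\}$.

*Proof of Proposition 1(ii) for $d\ge3$.* Once a box has been updated, the values on its separator are final. We may thus try every update of the current box and optimize the two children by independent recursive calls. Leaves are treated by exhaustive search.

There are at most $N^3(2K+1)^{m^d}$ updates per box, and the depth is at most $D$. The logarithm of the total cost is therefore at most $CDm^d\log(NK)\le C\eta^{-d}\log^{d+2}(NK)$. ∎

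When $d=2$, the bound of Section 3.4 implies the general bound in Proposition 1(ii), which is thus proved in all cases.

## 4 Convergence results

### 4.1 Cutting one box

A *field* $a$ assigns a nonnegative number to each pixel and each edge. An array $w$ defines a field $|w|$, with entries $|w_p|$ and $|\nabla_ew|$. We set

$$E(a)=\sum_p\varphi(a_p)+\sum_e\psi(a_e),$$

so that $E(|w|)=E(w)$. For $S\subset\Omega$, $E_S(a)$ denotes the same sum restricted to the pixels of $S$ and the edges meeting $S$.

For a pixel $p$ and a direction, consider the largest value of $\psi(a_e)$ among the $L$ edges preceding $p$ on its line, and the largest among the $L$ edges following it. Missing edges count as $0$. Take the smaller of these two numbers, and let $\mu_L(a,p)$ be the sum of the results over the $d$ directions. For an inner box, define

$$
\Lambda_R(a)=\frac s\ell\,E_R(a)+\frac1\ell\sum_{p\in R}\mu_L(a,p).
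$$

This quantity is nondecreasing in $a$. It bounds the price of cutting $R$.

**Lemma 5.** *Let $d=2$, let $R$ be an inner box, let $u\in\mathbb Z^\Omega$ satisfy $\max_R|u|\le K'$, and let $a\ge|u|$. There exist a separator $\Sigma$, a set $S\subset R$ and an integer array $w$ supported in $S$ such that $u+w$ is given on $\Sigma$ by a word of $W_R$, $\max_R|u+w|\le3\max_R|u|$, and*

$$
E(w)+E_S(a)\le C\Lambda_R(a).\tag{11}
$$

*Proof.* Say that the separators are vertical, and let $\Sigma$ occupy the columns $c,\dots,c+\rho-1$. Apply Lemma 4 to the restriction of $u$ to column $c$ of $R$, obtaining $f$ and $\xi$.

Let $i(p)=\operatorname{dist}(p,\Sigma)$ and $S=\{p\in R:i(p)<s\}$. Define $w=w^0+w^1$, where

$$
w^0_p=T_{i(p)}(\xi_{p_2})\quad(p\in R),\qquad w^1_p=u_{(c,p_2)}-u_p\quad(p\in\Sigma),
$$

and both arrays vanish elsewhere. Then $(u+w)_p=f_{p_2}$ on $\Sigma$. Elsewhere $|w|\le\|\xi\|_\infty$, so the amplitude bound holds.

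The array $w^0$ vanishes on the top and bottom rows of $R$, because $\xi$ vanishes at its ends. It also vanishes on the first and last columns, because $s<\ell/3$. Edges leaving $R$ thus contribute nothing to $E(w^0)$. By Lemma 3(ii), pixels and vertical edges contribute at most $CsE(\xi)$, and horizontal edges at most $20\sum_iI(|\xi_i|)$.

Each $w^1_p$ is a sum of fewer than $\rho$ horizontal differences of $u$ inside $\Sigma$. It is also a difference of two values of $u$ on $\Sigma$. Hence $E(w^1)\le CE_\Sigma(a)$.

Combining these estimates with (5), we obtain

$$
E(w)+E_S(a)\le C\Big(sE_\Sigma(a)+E_S(a)+\sum_{p\in R,\ p_1=c}\mu_L(a,p)\Big).
$$

Average the right-hand side over the at least $\ell/4$ positions of $\Sigma$. A given pixel or edge meets $\Sigma$ for at most $C$ positions, and meets $S$ for at most $Cs$ positions. The average is therefore at most $C\Lambda_R(a)$, and some position satisfies (11). ∎

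**Lemma 6.** *Let $d\ge2$, let $R$ be an inner box, let $u\in\{-K,\dots,K\}^\Omega$, and let $a\ge|u|$. There exists an update of $R$ that turns $u$ into $u+w$, where $w$ is supported in a set $S\subset R$ and satisfies (11).*

*Proof.* Let $E^\circ$ be the energy restricted to the pixels of $R$ and the edges contained in $R$. Let $g$ be an integer array on $R$ and let $o_\nu$ be uniformly distributed. We first show that

$$
\mathbb E\,E^\circ(Q_\nu g)\le CE^\circ(g),\qquad\sum_{p\in R}I(|(Q_\nu g-g)_p|)\le CsE^\circ(g).\tag{12}
$$

Between consecutive kept values $\alpha$ and $\beta$, the steps of $Q_\nu g$ cost at most $10I(|\alpha-\beta|)$, by (4). This is at most ten times the cost of the steps of $g$ on the same segment. On the end segments, $Q_\nu g$ is constant.

The pixel values of $Q_\nu g$ lie between the neighboring kept values. Since $T_i$ is $2$-Lipschitz, a difference of $Q_\nu g$ in another direction is at most three times the sum of the corresponding differences of $g$ on the neighboring kept layers. Each kept layer influences fewer than $2s$ layers, and each layer is kept with probability $1/s$. This proves the first inequality.

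For the second, note that $|(Q_\nu g-g)_p|\le|\alpha-\beta|+|g_p-\alpha|$ between two kept points. Hence $I(|(Q_\nu g-g)_p|)$ is at most four times the cost of the steps of $g$ on that segment. The same bound holds on the end segments. Each segment has at most $s$ points that are not kept, so (12) follows.

Apply (12) successively, with independent offsets. We find $o$ such that $f=Q_d\cdots Q_1u$ and $\xi=f-u$ satisfy

$$
E^\circ(\xi)+\frac1s\sum_{p\in R}I(|\xi_p|)\le CE_R(a).\tag{13}
$$

We take the values of $u$ as portal values. For a given separator and a given $j$, the update adds $w_p=T_{\tau(p)}(\xi_p)$. This array vanishes at distance $2s-1$ or more from $U$. Every edge meeting its support is thus contained in

$$S=\{p\in R:\operatorname{dist}(p,\Sigma)\le4s+1\}.$$

We have $|w_p|\le|\xi_p|$. For an edge $e=\{p,p'\}$ with $\operatorname{dist}(p,U)\le\operatorname{dist}(p',U)$,

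$$
|\nabla_ew|\le2|\nabla_e\xi|+|T_{\tau(p)}(\xi_p)-T_{\tau(p')}(\xi_p)|.
$$

The last term vanishes unless $\tau(p')=\tau(p)+1$. In that case $\tau(p)=\operatorname{dist}(p,U)-j$, so different values of $j$ give different values of $\tau(p)$. By (4), the cost of this term, averaged over $j$, is at most $10I(|\xi_p|)/s$.

For some $j$, the energy $E(w)$ is therefore at most $C$ times the part of the left-hand side of (13) located in $S$. A given pixel or edge meets $S$ for at most $Cs$ positions of $\Sigma$, and $\xi$ does not depend on this position. Averaging over the positions gives $E(w)+E_S(a)\le C(s/\ell)E_R(a)$ for one of them. ∎

### 4.2 Summing over the dissection

**Lemma 7.** *For every dissection and every field $a$,*

$$
\sum_{R\text{ inner}}\Lambda_R(a)\le\frac Cr\,E(a).
$$

*Proof.* We have $s/\ell\le1/m+1/\ell$. A pixel lies in at most $D$ inner boxes, and an edge has two endpoints. By (3), the first terms of the $\Lambda_R(a)$ sum to at most $2(D/m+3d/r)E(a)\le CE(a)/r$.

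For the second terms, fix a direction and write $\mu'_L(a,p)$ for its contribution to $\mu_L(a,p)$. Fix $t>0$, and call an edge in this direction *heavy* if $\psi(a_e)>t$.

If $\mu'_L(a,p)>t$, then $p$ lies between two consecutive heavy edges of its line. The number $g$ of pixels between these edges satisfies $g\le2L\le4\ell/r$. For such a pixel, (3) gives

$$
\sum_{R\ni p,\ R\text{ inner}}\frac{\mathbf 1\{\mu'_{L(R)}(a,p)>t\}}{\ell(R)}\le\frac{12d}{rg}.
$$

The $g$ pixels together contribute at most $12d/r$. There are no more such groups of pixels than heavy edges. Integrating over $t>0$ gives the bound $(12d/r)\sum_e\psi(a_e)$. It remains to sum over the directions. ∎

*Proof of Proposition 1(i).* We build a dissection from the root down. We maintain an array $u$, initially $z$, and a field $b$, initially $0$, such that $|u-z|\le b$. Put $a=|z|+b$, so that $a\ge|u|$.

In each inner box, apply Lemma 5 if $d=2$, and Lemma 6 if $d\ge3$. Then replace $u$ by $u+w$ and $b$ by $b+|w|$. The amplitude hypotheses remain valid. In the first case, the amplitude in a box is multiplied by at most $3$ per generation, and $K'=3^DK$. In the second case, updates preserve the bound $K$.

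The field $|w|$ vanishes outside the pixels of $S$ and the edges meeting $S$. Hence

$$
E(b+|w|)\le E(b)+E_S(b)+2E(w)\le E(b)+C\Lambda_R(a).
$$

Let $z'$, $\bar b$ and $\bar a$ be the final values of $u$, $b$ and $a$. At every stage, $a\le\bar a$. By the monotonicity of $\Lambda_R$ and Lemma 7,

$$
E(\bar b)\le C\sum_{R\text{ inner}}\Lambda_R(\bar a)\le\frac Cr\big(E(z)+E(\bar b)\big).
$$

The constant $C$ does not depend on $C_0$. For $C_0$ large enough, we conclude that $E(z'-z)\le E(\bar b)\le\eta E(z)$.

It remains to check that $z'\in Z$. If $d=2$, this holds because later corrections do not modify the separators already chosen.

If $d\ge3$, apply the same updates to an array $\zeta$ that is initially $0$. We claim that $\zeta=u$ on $\Gamma(R)$ when the inner box $R$ is reached. This is vacuous at the root. If it holds for $R$, it still holds after the update, because (10) acts pointwise. After the update, we also have $\zeta=f=u$ on $U$.

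The set $\Gamma(R)\cup U$ contains every pixel of $R$ within distance $2s+1$ of $\Sigma$ or of $\Omega\setminus R$. Since $s$ does not increase from a box to its children, this set contains the collars of the inner children. This proves the claim.

The same set contains $\Sigma$, so $\zeta=z'$ on every separator. Overwriting the leaves with the values of $z'$ shows that $z'\in Z$. ∎

### 4.3 Convergence theorem

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, and let $\varepsilon\in(0,1]$. For every $x_0\in X$, the algorithm generates a sequence in $X$ such that*

$$
(\forall k\ge1)\qquad G(x_k)\le(1+\varepsilon)\inf_XG+2^{-k}G(x_0).\tag{14}
$$

*Set $\mathcal N=\kappa N/\varepsilon$ in case (a), and $\mathcal N=NK$ in case (b). The number of operations per iteration is at most*

$$
\mathcal N^{\,C\kappa/\varepsilon^2}\quad\text{if }d=2,\qquad\qquad\exp\big(C(\kappa/\varepsilon^2)^d\log^{d+2}\mathcal N\big)\quad\text{if }d\ge3,
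$$

*where $C$ depends only on $d$ and $\rho$.*

*Proof.* The operation counts follow from Proposition 1(ii), since $NK\le\mathcal N^C$ in both cases.

Let $x\in X$. We claim that

$$
\sqrt{G(x_{k+1})}\le\sqrt{G(x)}+C\sqrt{\eta\kappa\,G(x_k)}.\tag{15}
$$

Since $G(x_{k+1})\le G(x_k)$, we may assume that $G(x)<G(x_k)$. Set $\tilde x=[x]_\gamma$ in case (a), and $\tilde x=x$ in case (b). The array $z=(\tilde x-v)/\gamma$ has integer entries.

In case (b), $\|z\|_\infty\le K$, and Lemma 1(i) gives $E(\gamma z)\le C\kappa G(x_k)$.

In case (a), $N^3\gamma^2=\eta G(x_k)$. Lemma 1(i) gives $\|x-x_k\|\le2\sqrt{\kappa G(x_k)}$. By Lemma 2,

$$
|\gamma z_p|\le|(x-x_k)_p|+2N\gamma,\qquad|\nabla_e(\gamma z)|\le|\nabla_ex|+|\nabla_ex_k|.
$$

Thus $\|z\|_\infty\le K$ and $E(\gamma z)\le C\kappa G(x_k)$ in this case too.

In both cases, $\sum_p\varphi(|\tilde x_p-x_p|)\le\eta G(x_k)$. Proposition 1(i), applied to the rescaled potentials, provides $z'\in Z$ such that $w=\gamma(z'-z)$ satisfies $E(w)\le C\eta\kappa G(x_k)$. Since $v+\gamma z'=\tilde x+w$, Lemma 1(ii) and the minimality of $z_k$ prove (15).

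Choose $c_0$ so that $C\sqrt{\eta\kappa}\le\varepsilon/8$ in (15). Taking the infimum over $x$ and iterating, we get

$$
\sqrt{G(x_k)}\le\frac{\sqrt{\inf_XG}}{1-\varepsilon/8}+(\varepsilon/8)^k\sqrt{G(x_0)}.
$$

Square this inequality, using $(\alpha+\beta)^2\le(1+\varepsilon/4)\alpha^2+(1+4/\varepsilon)\beta^2$. Then (14) follows from

$$(1+\varepsilon/4)(1-\varepsilon/8)^{-2}\le1+\varepsilon,\qquad(1+4/\varepsilon)(\varepsilon/8)^{2k}\le2^{-k}.\qquad∎$$

For least squares denoising, a suitable initialization removes the additive term in (14).

**Corollary 1.** *Let $H=\mathrm{Id}$ in case (a). For every potential $\psi$, every $y$ and every $\varepsilon\in(0,1]$, one can compute $x\in X$ such that $G(x)\le(1+\varepsilon)\inf_XG$. The number of operations is at most $(N/\varepsilon)^{C/\varepsilon^2}$ if $d=2$, and at most $\exp\big(C\varepsilon^{-2d}\log^{d+2}(N/\varepsilon)\big)$ if $d\ge3$. The constant $C$ depends only on $d$.*

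*Proof.* Let $y'=Py$ and sort its values. Let $\theta$ be either $0$ or one of the gaps between consecutive values. Group the values that are linked by gaps of size at most $\theta$, and replace each value by the smallest one in its group. This gives at most $N$ images $x^\theta\in X$.

Let $x\in X$ and $t=\sqrt{G(x)}$, so that $\|x-y'\|\le t$ and $\|y'-y\|\le t$. Take the largest admissible $\theta\le4t$. Then $\|x^\theta-y'\|_\infty\le4Nt$.

If $\nabla_ex^\theta\ne0$, then $|\nabla_ey'|>4t$, and hence

$$
|\nabla_ex^\theta|\le(N+1)|\nabla_ey'|\le2(N+1)|\nabla_ex|\le4N|\nabla_ex|.
$$

It follows that

$$G(x^\theta)\le32N^3t^2+2t^2+16N^2\Psi(x)\le50N^3G(x).$$

The best of the images $x^\theta$ is therefore within a factor $50N^3$ of the infimum. Start from it, and run $\lceil\log_2(100N^3/\varepsilon)\rceil$ iterations with accuracy parameter $\varepsilon/2$. ∎

## 5 Conclusion

For first-order penalties on a grid and local, coercive observation models, the half-quadratic condition gives more than convergence to critical points. It allows the global minimum to be approached within any fixed relative accuracy, by iterations of polynomial cost in dimension two and of quasi-polynomial cost in every fixed dimension. No smoothness, boundedness or metric property of the potential is needed. For least squares denoising, the complexity bound is the same for every potential, and in particular for a whole $\ell_2$-$\ell_0$ family and its $\ell_0$ limit.

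The exponents are too large for the method to compete with descent algorithms in practice. Our proof does not give polynomial cost for $d\ge3$, where a separator carries more than a logarithmic number of portals. It also does not cover nonlocal operators or higher-order differences. Extending the theorem in these directions, for arbitrary potentials, is left for future work.

## References

[1] E. Chouzenoux, J.-C. Pesquet and A. Repetti. A memory gradient algorithm for non-convex regularization with applications to image restoration. SIAM Conference on Imaging Science, 2012.

[2] E. Chouzenoux, A. Jezierska, J.-C. Pesquet and H. Talbot. A majorize-minimize subspace approach for $\ell_2$-$\ell_0$ image regularization. *SIAM J. Imaging Sci.* 6(1), 2013. arXiv:1112.6272.

[3] A. Blake and A. Zisserman. *Visual Reconstruction*. MIT Press, 1987.

[4] D. Geman and G. Reynolds. Constrained restoration and the recovery of discontinuities. *IEEE Trans. Pattern Anal. Mach. Intell.* 14(3), 1992.

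[5] P. Charbonnier, L. Blanc-Féraud, G. Aubert and M. Barlaud. Deterministic edge-preserving regularization in computed imaging. *IEEE Trans. Image Process.* 6(2), 1997.

[6] H. Attouch, J. Bolte and B. F. Svaiter. Convergence of descent methods for semi-algebraic and tame problems. *Math. Program.* 137, 2013.

[7] H. Ishikawa. Exact optimization for Markov random fields with convex priors. *IEEE Trans. Pattern Anal. Mach. Intell.* 25(10), 2003.

[8] Y. Boykov, O. Veksler and R. Zabih. Fast approximate energy minimization via graph cuts. *IEEE Trans. Pattern Anal. Mach. Intell.* 23(11), 2001.

[9] J. Kleinberg and É. Tardos. Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields. *J. ACM* 49(5), 2002.

[10] C. Chekuri, S. Khanna, J. Naor and L. Zosin. A linear programming formulation and approximation algorithms for the metric labeling problem. *SIAM J. Discrete Math.* 18(3), 2005.

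[11] M. P. Kumar, O. Veksler and P. H. S. Torr. Improved moves for truncated convex models. *J. Mach. Learn. Res.* 12, 2011.

[12] Z. Fan and L. Guan. Approximate $\ell_0$-penalized estimation of piecewise-constant signals on graphs. *Ann. Statist.* 46(6B), 2018. arXiv:1703.01421.

[13] B. Alexeev and R. Ward. On the complexity of Mumford-Shah type regularization, viewed as a relaxed sparsity constraint. *IEEE Trans. Image Process.* 19(10), 2010. arXiv:1001.2952.

[14] S. Arora. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *J. ACM* 45(5), 1998.

[15] J. S. B. Mitchell. Guillotine subdivisions approximate polygonal subdivisions. *SIAM J. Comput.* 28(4), 1999.

[16] B. S. Baker. Approximation algorithms for NP-complete problems on planar graphs. *J. ACM* 41(1), 1994.

[17] G. Dal Maso. *An Introduction to Γ-Convergence*. Birkhäuser, 1993.

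[18] H. Federer and W. H. Fleming. Normal and integral currents. *Ann. of Math.* 72, 1960.

[19] A. N. Kolmogorov and V. M. Tikhomirov. ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk* 14(2), 1959.
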